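# The optimal acceleration of planar Langevin dynamics by a Lipschitz Stratonovich perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the overdamped Langevin dynamics in $\mathbb R^2$, perturbed by one measure-preserving Stratonovich noise whose vector field has Lipschitz constant at most $\sqrt\delta$. For smooth potentials with bounded Hessian and quadratic confinement, Gaussians included, we prove that the largest achievable spectral gap is of exact order $(\delta\log\delta)^{1/3}$ as $\delta\to\infty$. The upper bound only requires sufficiently fast polynomial decay of the density and its gradient. The lower bound is attained by explicit fields, depending on $\delta$, in which a sparse network of fast channels produces the logarithmic gain. Decay alone does not suffice for the lower bound: for the warped Gaussian test case of Abdulle, Pavliotis and Vilmart, no globally Lipschitz field gives a gap above $1/100$.

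## 1. Introduction

A probability measure $\pi(dx)=Z^{-1}e^{-V(x)}dx$ can be sampled by running a diffusion that leaves it invariant, and the freedom in choosing this diffusion can be used to shorten the relaxation time. We take $V$ smooth and also write $\pi$ for the density. Abdulle, Pavliotis and Vilmart [1] proposed the dynamics

$$dX=-\nabla V(X)\,dt+g(X)\circ\sqrt2\,d\beta_t+\sqrt2\,dW_t,\qquad \operatorname{div}(g\pi)=0, \tag{1}$$

where $\beta$ is a scalar Brownian motion independent of $W$. Its generator is $\mathcal L_S=\mathcal L+\mathcal A^2$, with $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $\mathcal A=g\cdot\nabla$, and is symmetric in $L^2(\pi)$. The spectral gap $\lambda_S(g)$ is the largest $\lambda$ such that

$$\lambda\operatorname{Var}_\pi(\phi)\le \mathcal E_g(\phi):=\int\big(|\nabla\phi|^2+(g\cdot\nabla\phi)^2\big)\,d\pi\qquad\text{for all }\phi\in C_c^\infty. \tag{2}$$

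It also governs the asymptotic variance, whose supremum over the unit ball of $L^2(\pi)$ is $2/\lambda_S(g)$.

It is shown in [1] that $\lambda_S(g)\ge\lambda_L:=\lambda_S(0)$. We ask how large the improvement can be. Call $g$ *admissible* if it is smooth, globally Lipschitz and satisfies $\operatorname{div}(g\pi)=0$. Replacing $g$ by $\sqrt\delta g$ gives the generator $\mathcal L+\delta\mathcal A^2$, so we study

$$\Lambda(\delta)=\sup\big\{\lambda_S(\sqrt\delta\,g):\ g\text{ admissible},\ \operatorname{Lip}(g)\le1\big\}.$$

The closest earlier work is that of Louis, Pavliotis and Vilmart [15], who treat Gaussian targets and linear fields $g=J\nabla V$, with $J$ skew-symmetric. In the plane, the gap of this family saturates at $\operatorname{tr}\nabla^2V$. Saturation occurs for every *fixed* admissible planar field when $\pi$ decays as in (A1) below, because the stream function is then a test function annihilated by $\mathcal A$. This obstruction is familiar for drift perturbations [5, 10]. For transport noise on the torus, Coti Zelati, Hairer and Villringer [6] characterize enhanced dissipation and find sharp rates for shear flows.

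Optimization over general diffusion matrices is studied in [7, 14], without the rank-one structure of (1) or a constraint on derivatives. For drifts, cellular flows with shrinking cells accelerate relaxation without bound, with rates given by Iyer and Zhou [13]. To our knowledge, the order of growth of $\Lambda(\delta)$ was not known for any planar target. Linear test functions give only $\Lambda(\delta)=O(\delta)$.

In this paper the dimension is two, as in the examples of [1]. We use two assumptions.

**(A1)** $\pi(x)+|\nabla\pi(x)|\le C(1+|x|)^{-5}$.

**(A2)** $\nabla^2V$ is bounded, and $x\cdot\nabla V(x)\ge c|x|^2-C$.

Assumption (A2) implies (A1) and does not require convexity. Throughout, $c$ and $C$ denote positive constants that depend only on $V$, and $|\mathbb S^2|$ is the area of the unit sphere.

**Theorem 1.1 (Limits of the acceleration).** *Assume (A1). Every admissible field $g$ on $\mathbb R^2$ satisfies*

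$$\lambda_S(g)\le 2|\mathbb S^2|\,\sup_x\ \pi(x)\sqrt{1+|g(x)|^2}. \tag{3}$$

*If $\operatorname{Lip}(g)\le L$ with $L\ge2$, then*

$$\lambda_S(g)\le C\,(L^2\log L)^{1/3}. \tag{4}$$

One family of fields attains both bounds up to constants.

**Theorem 1.2 (Optimal perturbations).** *Assume (A2). For every $\lambda\ge2$ there is a compactly supported admissible field $g$ on $\mathbb R^2$ with*

$$\lambda_S(g)\ge c\lambda,\qquad \|g\|_\infty\le C\lambda,\qquad \operatorname{Lip}(g)\le \frac{C\lambda^{3/2}}{\sqrt{\log\lambda}}.$$

**Corollary 1.3 (Optimal rate).** *In dimension two, under (A2), for all large $\delta$,*

$$c\,(\delta\log\delta)^{1/3}\le\Lambda(\delta)\le C\,(\delta\log\delta)^{1/3}.$$

*The smallest achievable worst-case asymptotic variance is therefore of order $(\delta\log\delta)^{-1/3}$. If the constraint $\operatorname{Lip}(g)\le1$ is replaced by $\|g\|_\infty\le1$, the optimal gap is of order $\sqrt\delta$.*

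*Remark 1.* The logarithm is a gain, and the following heuristic locates it. A gap $\lambda$ calls for cells of width $\lambda^{-1/2}$. In such cells a field with Lipschitz constant $L$ has speed $L\lambda^{-1/2}$, and (3) then caps the gap at $L^{2/3}$. The fields below contain rare channels that are wider and faster by a factor $\sqrt{\log\lambda}$. Each channel alone would be a slow mode. This is prevented by sending its streamlines on long detours through narrow channels.

*Remark 2.* Inequality (3) is an application of Hersch's conformal method [12]. The role of the square root of the determinant is also familiar from planar composites [8]. The exponential integrability argument behind (4) follows Gromov–Milman [11] and Aida–Stroock [2]. Balancing transport along a boundary layer against diffusion across it, as in Lemmas 2.1 and 2.3, comes from the theory of cellular flows [4, 9]. Our contributions are the Lipschitz bound (4) and the matching construction. We make no claim about higher dimensions, several noises, or the cost of time discretization.

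The last result shows that (A1) cannot replace (A2) in Theorem 1.2.

**Theorem 1.4 (Warped Gaussian target).** *Let $V(x)=x_1^2/100+(x_2+bx_1^2-100b)^2$ with $b>0$. Every admissible $g$ satisfies $\lambda_S(g)\le(200b)^{-2}$. For the value $b=0.05$ used in [1], this bound is $1/100$.*

## 2. Proof of the main results

Write $\nabla^\perp=(-\partial_2,\partial_1)$. Fix a smooth cutoff $0\le\zeta\le1$ that equals $1$ on the unit disc $B_1$ and is supported in $B_2$. Under (A1), an admissible field belongs to $L^2(\pi)$. Multiplication by $\zeta(x/n)$ therefore extends (2) to all bounded smooth functions of finite energy.

### 2.1. Proof of Theorem 1.1

Put $\lambda=\lambda_S(g)$ and $M=I+gg^T$, so that $\det M=1+|g|^2$.

**The bound (3).** By uniformization, $\mathbb R^2$ with the Riemannian metric $M^{-1}$ is conformal to the plane or the disc. It thus admits an injective conformal map $u=(u_1,u_2,u_3)$ into $\mathbb S^2$. Hersch's lemma [12] states that a nonatomic probability measure on $\mathbb S^2$ has a Möbius image with barycentre zero. We may therefore assume $\int u\,d\pi=0$, which gives $\sum_i\operatorname{Var}_\pi(u_i)=1$. By conformality,

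$$\sum_i\int\frac{\nabla u_i\cdot M\nabla u_i}{\sqrt{\det M}}\,dx=2\operatorname{Area}\big(u(\mathbb R^2)\big)\le2|\mathbb S^2|.$$

Summing (2) over the three functions $u_i$ proves (3).

**The bound (4).** We may assume $\lambda\ge2$. Testing $\operatorname{div}(g\pi)=0$ against $x_i\zeta(x/n)$ gives $\int g\,d\pi=0$. Hence

$$|g(x)|\le L\int|x-y|\,\pi(dy)\le CL(1+|x|).$$

Write $\pi g=\nabla^\perp\psi$. By (A1), $|\nabla\psi|\le CL(1+|x|)^{-4}$, so $\psi$ is bounded. Also by (A1), there is a number $K=CL$ with

$$|\nabla^2\psi|\le K,\qquad|\mathcal L\psi|\le K,\qquad|\nabla\psi|\le K\pi^{4/5}. \tag{5}$$

For the second inequality we used $|\nabla V||\nabla\psi|=|\nabla\pi||g|$.

Normalize $\psi$ to have median zero. Put $F(s)=\int e^{s\psi}d\pi$ and take $s=\pm\lambda/K$. Since $\mathcal A\psi=0$,

$$\mathcal E_g(e^{s\psi/2})=\frac{s^2}4\int e^{s\psi}|\nabla\psi|^2d\pi=-\frac s4\int e^{s\psi}\mathcal L\psi\,d\pi\le\frac\lambda4F(s).$$

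Thus (2) gives $\frac34F(s)\le F(s/2)^2$. As $\pi(s\psi>0)\le\frac12$, Cauchy–Schwarz gives $F(s/2)\le1+\sqrt{F(s)/2}$. Together these imply $F(s)\le40$, so

$$\int e^{\lambda|\psi|/K}\,d\pi\le80. \tag{6}$$

Let $x_0$ be a point with $\gamma:=|\nabla\psi(x_0)|/K>0$. Consider the square of side $\gamma/2$ centred at $x_0$, with one side parallel to $\nabla\psi(x_0)$. On this square the derivative of $\psi$ in that direction is at least $K\gamma/2$. Consequently $|\psi|\ge K\gamma^2/16$ on at least half of the square. By (5), $\pi\ge c\gamma^{5/4}$ on all of it. Now (6) yields

$$\gamma^{13/4}e^{\lambda\gamma^2/16}\le C.$$

Either $\gamma\le\lambda^{-1/2}$, or this inequality gives $\lambda\gamma^2\le C\log\lambda$. In both cases,

$$\sup\pi|g|\le CL\sqrt{\frac{\log\lambda}{\lambda}}.$$

Inserting this in (3), we find that $\lambda\le C$ or $\lambda^3\le CL^2\log\lambda$. In the second case $\lambda\le CL$, so $\log\lambda\le C\log L$, and (4) follows. ∎

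### 2.2. Proof of Theorem 1.2

Assumption (A2) and the identity $\int f^2(x\cdot\nabla V-2)\,d\pi=2\int f\,x\cdot\nabla f\,d\pi$ give

$$\int|x|^2f^2\,d\pi\le C\int(|\nabla f|^2+f^2)\,d\pi \tag{7}$$

for smooth $f$ that are constant outside a compact set. With Rellich's theorem, this shows that $\lambda_L>0$. Bounded values of $\lambda$ are therefore covered by $g=0$, and we take $\ell=\lambda^{-1/2}$ small.

#### Step 1. Construction of the field

For an integer $k$, set

$$H=k^2,\qquad k_j=\lceil\sqrt j\rceil,\qquad n_j=k\,2^{H-j}\quad(1\le j\le H),\qquad N=4k+2\sum_{j=1}^Hk_jn_j.$$

Then $N\asymp k2^H$. Choose the largest $k$ for which $N^{20}\le1/\ell$, and put $R=\ell^{-2}/k$. We have $k^2\asymp\log(1/\ell)$, and any fixed power of $k$ is $o(N)$.

We use the profiles $\alpha(s)=3s^2-2s^3$ and $\tau(s)=2s-s^2$ on $[0,1]$, both extended by $1$ for $s\ge1$. They satisfy

$$\tau(s)\ge s,\qquad\alpha(s')-\alpha(s)\ge(s'-s)^2\qquad(0\le s\le s'\le1). \tag{8}$$

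Define a function $P$ on $[0,N]$ as follows. On $[0,2k]$, let $P(y)=H\alpha((2k-y)/k)$, and use the mirror image on $[N-2k,N]$. Divide $[2k,N-2k]$ into intervals, with $n_j$ of length $2k_j$ for each $j$. We call these the *teeth of height $j$*. On such a tooth $I$, let

$$P(y)=j\,\alpha\big(\operatorname{dist}(y,\partial I)/k_j\big).$$

As $j\le k_j^2\le4j$, we have $|P'|\le Ck$ and $|P''|\le C$. On $[0,N]^2$, define

$$U(z)=H-\chi(z_1)\big(H-P(z_2)\big),\qquad\chi(z_1)=\alpha\big((z_1-k)_+/k\big).$$

This function equals $H$ within distance $k$ of the left, bottom and top sides, which we call *fast*. Near the right side, which we call *slow*, it does not depend on $z_1$.

Choose $r\in N\mathbb Z$ with $N^{-3}\ell^{-2}\le r\le2N^{-3}\ell^{-2}$, and let $r'=\lceil3\ell^{-2}\rceil$. Put $\Omega=[-r,r]^2$ and $\Omega'=[-r',r']^2$. Tile $\Omega$ by the *large cells* $(mN,nN)+[0,N]^2$. Tile the rest of $\Omega'$ by unit squares, the *small cells*.

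On the large cell with index $(m,n)$, place a copy of $U$, reflected left to right if $m+n$ is odd. Slow sides then meet slow sides, and $U$ is $C^{1,1}$ on $\Omega$. On $[-r,r]$, define

$$S(t)=(-1)^m\,\tau\big(\operatorname{dist}(t,N\mathbb Z)/k\big),\qquad mN\le t\le(m+1)N,$$

with $\tau$ replaced by $\alpha$ within distance $k$ of $\pm r$. Writing $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$, set

$$\Psi(z)=\begin{cases}S(z_1)S(z_2)U(z),&z\in\Omega,\\ \alpha(2\langle z_1\rangle)\,\alpha(2\langle z_2\rangle),&z\in\Omega'\setminus\Omega,\\0,&z\notin\Omega'.\end{cases}$$

The function $\Psi$ is piecewise polynomial and $C^{1,1}$. On $\Omega$ it satisfies $|\Psi|\le k^2$, $|\nabla\Psi|\le Ck$ and $|\nabla^2\Psi|\le C$. Elsewhere all three quantities are at most $C$. Our field is

$$g(x)=\frac{R\ell}{\pi(x)}\nabla^\perp\big(\pi(x)\Psi(x/\ell)\big)=R\Big[(\nabla^\perp\Psi)(x/\ell)-\ell\,\Psi(x/\ell)\nabla^\perp V(x)\Big]. \tag{9}$$

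It satisfies $\operatorname{div}(g\pi)=0$. By (A2), $\ell|\nabla V|\le\theta$, where $\theta=CN^{-3}$ on $\ell\Omega$ and $\theta=C$ on the rest of $\ell\Omega'$. It follows that

$$\|g\|_\infty\le CRk=C\lambda,\qquad\operatorname{Lip}(g)\le\frac{CR}\ell\le\frac{C\lambda^{3/2}}{\sqrt{\log\lambda}}. \tag{10}$$

It remains to prove $\operatorname{Var}_\pi(\phi)\le C\ell^2\mathcal E_g(\phi)$ and to smooth the field.

#### Step 2. Estimates on one cell

In this step $\phi$ and $g$ are regarded as functions of $z=x/\ell$, and derivatives are taken in $z$. For a cell $Q$, put

$$E(Q)=\int_Q\big(|\nabla\phi|^2+(g\cdot\nabla\phi)^2\big)dz,\qquad D\phi=\nabla^\perp\Psi\cdot\nabla\phi.$$

By (9), for $\Sigma\subset Q$,

$$\|D\phi\|_{L^2(\Sigma)}\le\Big(R^{-1}+\theta\sup_\Sigma|\Psi|\Big)E(Q)^{1/2}. \tag{11}$$

After a translation, a reflection and a change of sign, we may suppose that $Q$ is $[0,N]^2$ or $[0,1]^2$, with $\Psi\ge0$ in $Q$ and $\Psi=0$ on $\partial Q$. On a large cell we write $\Psi=s_1(z_1)s_2(z_2)U$, where the $s_i$ are restrictions of $|S|$. We need two properties of $\Psi$.

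First, by (8) and $U\ge P$,

$$\Psi(z)\ge\frac{\langle z_1\rangle^2\langle z_2\rangle^2}{4H}. \tag{12}$$

Second, *each positive level set of $\Psi$ in $Q$ is connected*. On a large cell, $\Psi$ is nondecreasing in $z_1$ up to $z_1=k$ and nonincreasing afterwards. Its value at $z_1=k$ is $Hs_2(z_2)$. Each of the two parts of $\{\Psi=t\}$ in $\{z_1\le k\}$ and $\{z_1\ge k\}$ is compact and projects onto the interval $\{Hs_2\ge t\}$ with connected fibres. Both parts are thus connected, and they meet above the endpoints of that interval. The same argument applies to a small cell, with the line $z_1=\frac12$.

Let $\omega(t)$ be the oscillation of $\phi$ on $Q\cap\{\Psi=t\}$. By Sard's theorem on each polynomial piece, almost every nonempty level is a closed $C^1$ curve. Along it, the tangential derivative of $\phi$ has modulus $|D\phi|/|\nabla\Psi|$. The coarea formula gives

$$\int_0^h\omega(t)\,dt\le\int_{Q\cap\{\Psi<h\}}|D\phi|\,dz. \tag{13}$$

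For a unit edge $e$ of the integer grid, let $\phi_e$ be the average of $\phi$ over the middle third of $e$. The *mean on a side* of a large cell is the average of $\phi_e$ over the $N-2k$ edges of that side at distance at least $k$ from the corners. For a small cell it is just $\phi_e$. Let $\phi_Q$ be the mean on the bottom side of $Q$.

**Lemma 2.1.** *For each cell $Q$ there is $t_0\in(0,1)$ such that*

$$|\phi_e-\phi_Q|^2+|\phi(z)-\phi_Q|^2\le CN^{-7}E(Q)$$

*for every unit edge $e\subset\partial Q$ and every $z\in Q$ with $\Psi(z)=t_0$.*

*Proof.* Put $\eta=N^{-18}$ and $h=\eta^2/(36H)$. Since $R\ge N^{40}/k$, we have $Rh\ge1$. By (12), the set $Q\cap\{\Psi<h\}$ lies within distance $\sqrt\eta$ of the grid lines, so its area is at most $4N^{-7}$. By (11) and (13), some $t_0\in(0,h)$ satisfies

$$\omega(t_0)\le2N^{-7/2}\big((Rh)^{-1}+\theta\big)E(Q)^{1/2}\le CN^{-7/2}E(Q)^{1/2}.$$

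By (12) again, the inward normal segment of length $\eta$ from any point of the middle third of $e$ meets the level $t_0$. Integrating along these segments and averaging gives

$$|\phi_e-\phi(z)|\le\omega(t_0)+C\eta^{1/2}E(Q)^{1/2}.$$

Since $\phi_Q$ is an average of numbers $\phi_e$, the lemma follows. ∎

The next lemma shows that the fast channels create no slow modes, although their width $k$ is unbounded.

**Lemma 2.2.** *For each cell, $\int_Q|\phi-\phi_Q|^2dz\le CE(Q)$.*

*Proof.* On a small cell this follows from the Poincaré and trace inequalities. Let $Q$ be large and write $E=E(Q)$. By (11) and (13),

$$\bar\omega:=\int_0^H\omega(t)\,dt\le N\|D\phi\|_{L^2(Q)}\le CHN^{-2}E^{1/2}.$$

*(i) Levels of small oscillation occupy a fixed part of every unit square.* Let $q\subset Q$ be a unit square of the grid, and $q'$ its central square of side $\frac13$. Then one of $|\partial_1\Psi|$, $|\partial_2\Psi|$ is at least $c/H$ throughout $q'$. There are three cases.

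- If $z_1\le k$ on $q$, then $\partial_1\Psi=Hs_1's_2$, with $s_1'\ge c/H$ and $s_2\ge c/H$ on $q'$.
- If $z_1\ge k$ and $z_2\notin(k,N-k)$ on $q$, then $\partial_2\Psi=Hs_1s_2'$, and the same bounds apply.
- Otherwise $\partial_2\Psi=s_1\chi P'$, with $s_1\chi\ge c/H$ and $|P'|\ge c$ on $q'$.

The levels with $\omega(t)>C_1H\bar\omega$ have measure at most $1/(C_1H)$. For a large constant $C_1$, the set $G=\{z\in Q:\omega(\Psi(z))\le C_1H\bar\omega\}$ therefore covers half of every $q'$. The Poincaré inequality on each $q$ yields

$$\int_Q|\phi-\phi_Q|^2\le C\int_G|\phi-\phi_Q|^2+CE. \tag{14}$$

*(ii) The teeth link consecutive levels.* Let $T_j$ be the union of the rectangles $[2k,N-k]\times I$, where $I$ runs over the teeth of height $j$. On $T_j$ we have $\Psi=P(z_2)$. Put $E_j=\int_{T_j}|\nabla\phi|^2$, so that $\sum_jE_j\le E$.

By (8), within distance $3$ of the centre of each such tooth, $P$ takes all values in $[(j-2)_+,j]$. Averaging over $z_1$ and over the $n_j$ teeth, we find a vertical segment $I_j\subset T_j$ on which $\Psi$ takes all these values and

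$$a_j:=\int_{I_j}|\partial_2\phi|\,dz_2\le C\Big(\frac{E_j}{Nn_j}\Big)^{1/2}.$$

For $1\le j<H$, choose $t_j\in(j-1,j)$ with $\omega(t_j)\le\int_{j-1}^j\omega$. The level $t_j$ meets both $I_j$ and $I_{j+1}$, and the level $t_0$ of Lemma 2.1 meets $I_1$.

Take $z\in G$ with $j-1<\Psi(z)\le j$. Follow its level set to $I_j$, and then descend through the levels $t_{j-1},\dots,t_0$. This gives

$$|\phi(z)-\phi_Q|\le C_1H\bar\omega+\bar\omega+\sum_{i\le j}a_i+CN^{-7/2}E^{1/2}\le\sum_{i\le j}a_i+CN^{-1}E^{1/2}. \tag{15}$$

*(iii) High levels have small area.* The complement of $\bigcup_iT_i$ in $Q$ has area at most $7kN$. Only teeth of height $i\ge j$ contain points with $j-1<P\le j$. By (8), these points occupy length at most $4$ in each tooth. Since $n_j\ge k$,

$$\big|Q\cap\{j-1<\Psi\le j\}\big|\le7kN+4N\sum_{i\ge j}n_i\le15Nn_j.$$

Combining this with (15), and using Young's inequality for sequences, we obtain

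$$\int_G|\phi-\phi_Q|^2\le CE+C\sum_j\Big(\sum_{i\le j}2^{-(j-i)/2}E_i^{1/2}\Big)^2\le CE.$$

Now (14) completes the proof. ∎

The third lemma uses the full speed $Rk=\ell^{-2}$ of the fast channels.

**Lemma 2.3.** *If a large cell $Q$ does not touch $\partial\Omega$, the means of $\phi$ on its three fast sides differ by at most $C\ell E(Q)^{1/2}$.*

*Proof.* By symmetry it suffices to compare the bottom and left sides. On the L-shaped set $\Gamma=\{z\in[0,N-k]^2:\min(z_1,z_2)\le k\}$, we have

$$\Psi=H\tau(z_1/k)\tau(z_2/k)\ge\min(z_1,k)\min(z_2,k).$$

Put $\eta=N\ell^2$ and $h=k\eta=N/R$. For $0<t<h$, the set $\Gamma\cap\{\Psi=t\}$ is a single arc running along both sides. The layer $\Sigma=\Gamma\cap\{\Psi<h\}$ has area

$$|\Sigma|\le2N\eta+h\big(1+\log(H/h)\big)\le2N\eta+Ck^3\eta\le CN\eta.$$

Apply the coarea argument of (13) to these arcs. By (11), on one of them the oscillation of $\phi$ is at most

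$$|\Sigma|^{1/2}\big((Rh)^{-1}+\theta\big)E(Q)^{1/2}\le C(\eta/N)^{1/2}E(Q)^{1/2}.$$

This arc meets the normal segment of length $\eta$ from every point used to define the two means. On each side, these points form a set of length $(N-2k)/3$. Integrating along the segments and averaging thus adds at most $C(\eta/N)^{1/2}E(Q)^{1/2}$. Since $\eta/N=\ell^2$, the lemma is proved. ∎

#### Step 3. The global inequality

We return to the variable $x$. Let $\phi$ be smooth, constant outside a compact set, and of mean zero. Write

$$\mathcal E=\mathcal E_g(\phi),\qquad r_0=\ell r\ge N^{-3}/\ell,\qquad Y=\ell^2\mathcal E+r_0^{-2}\|\phi\|_\pi^2.$$

Note that $r_0\to\infty$ as $\ell\to0$, and that $r_0\le1/\ell$. We shall prove $\|\phi\|_\pi^2\le CY$.

By the bounds on $\ell|\nabla V|$, the density varies by a bounded factor over any bounded number of adjacent rescaled cells $\ell Q$. Dirichlet integrals are scale invariant in the plane. Hence $\sum_Q\pi_QE(Q)\le C\mathcal E$, where $\pi_Q$ is the density at the centre of $\ell Q$.

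Let $\bar\phi$ be the step function equal to $\phi_Q$ on $\ell Q$. Lemma 2.2 gives

$$\int_{\ell\Omega'}|\phi-\bar\phi|^2d\pi\le C\ell^2\mathcal E. \tag{16}$$

Let $u$ and $v$ be the convolutions of $\bar\phi$ with standard mollifiers of radii $\ell$ and $N\ell$, respectively. We use the following elementary fact. On each square of a grid of mesh $\varepsilon$, the mollification $w$ of a step function $\bar w$ at radius $\varepsilon$ satisfies

$$\varepsilon^2|\nabla w|^2+|w-\bar w|^2\le C\sum(\text{jumps of }\bar w)^2,$$

where the sum runs over the surrounding $3\times3$ block.

By Lemma 2.1, the squared jump of $\bar\phi$ across a unit edge between cells $Q$ and $Q'$ is at most $CN^{-7}(E(Q)+E(Q'))$. A cell has at most $4N$ such edges, so

$$\int_{B_{2/\ell}}\big(|\nabla u|^2+\ell^{-2}|u-\bar\phi|^2\big)d\pi\le CN^{-6}\mathcal E. \tag{17}$$

Away from $\partial\Omega$, Lemma 2.3 bounds the squared jump across a fast side by $C\ell^2(E(Q)+E(Q'))$. If two large cells share a slow side, the two cells above them share a fast side. The jump is then a sum of three jumps across fast sides. Therefore

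$$\int_{B_{r_0/2}}\big(|\nabla v|^2+(N\ell)^{-2}|v-\bar\phi|^2\big)d\pi\le C\ell^2\mathcal E. \tag{18}$$

In particular, by (16), both $u$ and $v$ approximate $\phi$ on their respective discs with squared error at most $C\ell^2\mathcal E$.

We first control the tails. Applying (7) to $\phi$ gives $\int_{|x|\ge1/\ell}\phi^2d\pi\le CY$. Applying it to $\zeta(\ell x)u(x)$ and using (17) gives

$$\int_{r_0/4\le|x|\le1/\ell}u^2\,d\pi\le Cr_0^{-2}\big(N^{-6}\mathcal E+\ell^2\mathcal E+\|\phi\|_\pi^2\big)\le CY.$$

Thus $\int_{|x|\ge r_0/4}\phi^2d\pi\le CY$.

Now put $f(x)=\zeta(4x/r_0)v(x)$. The tail estimate, (16) and (18) imply

$$\|\phi-f\|_\pi^2+\|\nabla f\|_\pi^2\le CY.$$

Since $\phi$ has mean zero, the Poincaré inequality of the unperturbed dynamics gives

$$\|\phi\|_\pi\le\|\phi-f\|_\pi+\operatorname{Var}_\pi(f)^{1/2}\le\|\phi-f\|_\pi+\lambda_L^{-1/2}\|\nabla f\|_\pi\le CY^{1/2}.$$

For small $\ell$ the term $r_0^{-2}\|\phi\|_\pi^2$ can be absorbed, and we conclude that $\|\phi\|_\pi^2\le C\ell^2\mathcal E$.

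Finally, replace $\Psi$ in (9) by a mollification. The resulting field $\tilde g$ is admissible and compactly supported. If the mollification is fine enough, $\tilde g$ satisfies (10) and $\|\tilde g-g\|_\infty\le1$. Then $\mathcal E_g\le3\mathcal E_{\tilde g}$, so $\lambda_S(\tilde g)\ge c\ell^{-2}=c\lambda$. ∎

### 2.3. Proof of Corollary 1.3

The upper bounds follow from (4) and (3). For the lower bounds, apply Theorem 1.2 with $\lambda=(\delta\log\delta)^{1/3}$ and with $\lambda=\sqrt\delta$. The resulting fields satisfy $\operatorname{Lip}(g)\le C\sqrt\delta$ and $\|g\|_\infty\le C\sqrt\delta$, respectively. The constant $C$ is removed by scaling, since $\lambda_S(\varepsilon g)\ge\varepsilon^2\lambda_S(g)$ for $0<\varepsilon\le1$. ∎

## 3. The warped Gaussian example

The target of Theorem 1.4 satisfies (A1). Its mass lies along a parabolic valley that narrows at infinity. A Lipschitz field is almost constant across the valley and carries almost no net flux along it, so it cannot accelerate the motion there.

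*Proof of Theorem 1.4.* Put $\kappa=1/(100b)$ and $t=100b-\kappa/2-x_2$. Completing the square shows that

$$\pi\propto e^{-\kappa t}e^{-(bx_1^2-t)^2}.$$

Conditionally on $t$ and on the sign of $x_1$, the variable $w=bx_1^2-t$ has density proportional to $e^{-w^2}(w+t)^{-1/2}$ on $\{w>-t\}$. As $t\to\infty$, the conditional second moment of $w$ stays bounded. The marginal density of $t$ satisfies $p(t)\sim Ct^{-1/2}e^{-\kappa t}$.

Fix an admissible field $g$; the implied constants below may depend on it. Since

$$\big||x_1|-\sqrt{t/b}\,\big|\le|w|/\sqrt{bt}$$

and $g$ is Lipschitz, the conditional variance of $g_2$ is $O(1/t)$.

To bound the conditional mean, apply the divergence theorem to $g\pi$ on each quadrant $\{\pm x_1>0,\ t'>t\}$. There is no contribution from infinity, by (A1). The flux through the horizontal side equals, up to sign, the flux through $\{x_1=0,\ t'>t\}$, which is $O(e^{-t^2/2})$. Dividing by $p(t)/2$, we see that the conditional mean of $g_2$ tends to zero. Hence

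$$\mathbb E_\pi[\,g_2^2\mid t\,]\to0\qquad(t\to\infty).$$

Take a nonzero $\xi\in C_c^\infty(0,1)$, and let $\phi_T=e^{\kappa t/2}\xi\big((t-T^2)/T\big)$. This function is bounded and has finite energy. On its support, $p(t)=(C+o(1))T^{-1}e^{-\kappa t}$ as $T\to\infty$. Therefore

$$\mathcal E_g(\phi_T)=\int\phi_T'(t)^2\big(1+\mathbb E_\pi[g_2^2\mid t]\big)p(t)\,dt=\Big(\frac{\kappa^2}4+o(1)\Big)\|\phi_T\|_\pi^2.$$

The support of $\phi_T$ has probability tending to zero, so $\operatorname{Var}_\pi(\phi_T)=(1+o(1))\|\phi_T\|_\pi^2$. By (2), $\lambda_S(g)\le\kappa^2/4=(200b)^{-2}$. ∎

This does not contradict the acceleration observed in [1, Section 3]. The field $J\nabla V$ used there grows cubically and is not admissible. Theorem 1.4 shows that, for this target, global Lipschitz continuity must be given up to raise the gap above $1/100$.
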